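# Sequential Excursion Effects with Unrecorded Treatment Probabilities: Logarithmically Many Subjects Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optogenetics experiments follow a few animals over thousands of randomized timepoints, and the stimulation probabilities sometimes change without being logged. The main theorem of Loewinger, Levis and Pereira (2024) on sequential excursion effects takes these probabilities as known and the number of timepoints $T$ as fixed. We remove both restrictions. We 1) construct weights with exponentially small bias when the randomization rule has a separate unknown parameter at every timepoint, 2) prove asymptotic normality for any fixed window length, with $T$ growing up to exponentially in the number of subjects $n$, 3) provide a consistent variance estimator, and 4) prove a matching lower bound. No outcome model, stationarity or mixing is assumed. For open-loop designs we characterize a constant $c_*$ such that the rate $(nT)^{-1/2}$ is attainable when $n\ge(1+\eta)c_*\log T$, while every estimator loses a power of $T$ when $n\le(1-\eta)c_*\log T$.

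*Keywords:* marginal structural models, excursion effects, optogenetics, estimated propensity scores, incidental parameters, minimax lower bounds

## 1 Introduction

In a behavioral optogenetics experiment, a laser stimulates a neural circuit on a random subset of timepoints $t\in\{1,\dots,T\}$. Investigators want to know how the pattern of stimulation over the last $\Gamma$ timepoints changes an outcome $Y_t$. Loewinger, Levis and Pereira (2024), henceforth LLP, express such questions through history-restricted marginal structural models (HR-MSMs). Their Theorem 4.5 shows that an inverse probability-weighted (IPW) estimator is asymptotically normal as $n\to\infty$, with $T$ fixed and the treatment probabilities known.

LLP point out two gaps. First, typical studies have small $n$ and large $T$: their application has 40 animals and about 3,600 timepoints per animal. They leave this regime open. Second, some studies vary the probabilities over time without recording them. Their multiply robust estimator addresses this only for $\Gamma=2$ and fixed $T$.

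The two gaps interact. A probability specific to timepoint $t$ must be learned from just $n$ assignments. Plugging in its estimate generally biases the weight by order $1/n$, and averaging over time does not remove this bias. Meanwhile the standard error can be as small as $(nT)^{-1/2}$. A bias of order $1/n$ is then negligible only if $T=o(n)$.

To close both gaps, we (1) construct weights whose bias is exponentially small in $n$, (2) extend the theorem of LLP to these weights for every $\Gamma$ and all $T\le e^{cn}$, (3) provide valid Wald intervals, and (4) show that the order $n\asymp\log T$ cannot be improved, with the exact constant for open-loop designs.

Section 2 fixes notation and reviews related work. Section 3 recalls the estimands, and Section 4 contains the estimator and the main theorem. Section 5 determines how many subjects are needed. Sections 6 and 7 give design recommendations and limitations. All proofs are in the Appendices.

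## 2 Preliminaries

### 2.1 Notation, Designs and Terminology

**Notation.** A subject contributes $Z=(X_t,A_t,Y_t)_{t=1}^T$, consisting of covariates, binary treatments and outcomes. The history $H_t$ contains $X_t$ and all earlier observations, and $H_{T+1}=Z$. We observe i.i.d. subjects $Z_1,\dots,Z_n$, with empirical mean $\mathbb P_n$. We write $\pi_t(a;H_t)=\mathbb P(A_t=a\mid H_t)$ and $w_t=1/\pi_t(A_t;H_t)$.

The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_p$ is the $L_p(\mathbb P)$ norm. Both $T$ and the law of $Z$ may change with $n$. Constants $C,c>0$ depend only on the fixed quantities in the assumptions, never on $n$ or $T$.

**Experimental designs.** The recorded availability indicator $I_t$ is a function of $H_t$, and $A_t=0$ whenever $I_t=0$. We call a design *availability-only* if $\pi_t(1;H_t)=I_tp_t$ for numbers $p_t$. It is *open-loop* if also $I_t\equiv1$.

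### 2.2 Background and Relevant Literature

HR-MSMs are due to Neugebauer et al. (2007), and excursion effects to Boruvka et al. (2018). For large $T$, Bojinov et al. (2021) develop inference with known probabilities. Shi and Dempsey (2023) allow estimated probabilities with $n$ fixed, provided both the treatment and outcome models are consistent and the product of their errors is $o_{\mathbb P}(T^{-1/2})$; see also Liu et al. (2024). Yu et al. (2026) treat observational time series under geometric mixing. A product condition of this kind is out of reach when both models change freely with $t$ and $n\asymp\log T$.

Our problem has incidental parameters in the sense of Neyman and Scott (1948), with subjects and time exchanging their usual roles. Fixed-order corrections in panel models allow one dimension to grow polynomially in the other (Hahn and Newey, 2004; Bonhomme et al., 2024). Exponentially small bias has also been obtained for average effects in panel models with independent units (Davezies et al., 2021; Beyhum et al., 2026). Here the analogous units are timepoints. They are arbitrarily dependent, and each term of the estimator multiplies weights from several of them.

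Our weights build on Taylor-type debiasing from independent blocks; see Chang and Kuchibhotla (2026) and the work reviewed there. Those constructions use identically distributed data. We must condition on histories, so our blocks have different mean functions.

For a single treatment decision, Lee and Weidner (2021) use polynomial corrections within small covariate cells, and Zeng et al. (2024) prove lower bounds with many cells. The alternating weights in Section 5 borrow the device of Good and Toulmin (1956). Our lower bound uses the convex duality between estimators and least favorable priors developed by Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). To our knowledge, the limit theorem without mixing and the exact threshold below are new.

## 3 Target Estimands

We keep the estimands of LLP. Fix $\Gamma\ge1$ and let $J_t=\{t-\Gamma+1,\dots,t\}$. A regime $\boldsymbol d=(d_j)_{j\in J_t}$ uses either $d_j\equiv0$ or $d_j=I_j$ at each timepoint of the window. Let $\overline{\mathcal D}_{\Gamma,t}$ be a set of such regimes. The counterfactual $Y_t(\boldsymbol d)$ is the outcome when treatment follows the design before the window and follows $\boldsymbol d$ inside it.

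Take effect modifiers $V_{t-\Gamma+1}\subseteq H_{t-\Gamma+1}$, a working model $m$ and a known weight function $h\ge0$. The target is
$$
\boldsymbol\beta_0=\arg\min_{\boldsymbol\beta\in\mathbb R^q}\sum_{t=\Gamma}^T\sum_{\boldsymbol d\in\overline{\mathcal D}_{\Gamma,t}}\mathbb E\Big[h(t,\boldsymbol d,V_{t-\Gamma+1})\{Y_t(\boldsymbol d)-m(t,\boldsymbol d,V_{t-\Gamma+1};\boldsymbol\beta)\}^2\Big].
$$
The dimension $q$ is fixed, and $m$ may be misspecified.

## 4 Identification and Estimation

**Assumption 4.1.** Consistency and sequential randomization hold, as in Assumptions 4.1 and 4.3 of LLP.

**Assumption 4.2.** The design satisfies $\pi_t(1;H_t)=I_t\,g(x_t^\top\gamma_t)$, where:

- $x_t\in\mathbb R^k$ is a recorded function of $H_t$, with $\|x_t\|\le1$ and $\mathbb E(I_tx_tx_t^\top)\succeq\kappa\,\mathrm{Id}$ for a known $\kappa>0$;
- $\gamma_1,\dots,\gamma_T$ are unknown, nonrandom points of a known compact convex set $\Theta$;
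- $g$ is known and real-analytic, with $g'>0$ and $\epsilon\le g\le1-\epsilon$, on a fixed compact interval containing $x_t^\top\gamma$ for all $\gamma\in\Theta$. Here $0<\epsilon<1/2$.

No relation among the $\gamma_t$ is assumed. The assumption covers logistic rules with arbitrarily changing coefficients. It covers availability-only designs by taking $x_t\equiv1$, $g(u)=u$ and $\Theta=[\epsilon,1-\epsilon]$.

Suppressing the arguments of $h$ and $m$, define
$$
U_t(Z,\boldsymbol\beta)=\sum_{\boldsymbol d\in\overline{\mathcal D}_{\Gamma,t}}h\,\nabla_{\boldsymbol\beta}m\,(Y_t-m)\prod_{j\in J_t}\mathbb 1\{A_j=d_j(H_j)\},\qquad
\phi(Z,\boldsymbol\beta)=\frac1T\sum_{t=\Gamma}^TU_t(Z,\boldsymbol\beta)\prod_{j\in J_t}w_j .
$$
When the minimizer is unique and $m$ is differentiable, Proposition 4.4 of LLP identifies it through $\mathbb E\phi(Z,\boldsymbol\beta_0)=\boldsymbol 0$. Since $U_t$ does not involve the treatment probabilities, we only need to replace the weights. We solve
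$$
\widehat\Psi(\boldsymbol\beta):=\frac1n\sum_{i=1}^n\widehat\phi_i(\boldsymbol\beta)=\boldsymbol 0,\qquad
\widehat\phi_i(\boldsymbol\beta)=\frac1T\sum_{t=\Gamma}^TU_t(Z_i,\boldsymbol\beta)\prod_{j\in J_t}\widehat w_{ij},\tag{1}
$$
where $\widehat w_{ij}$ is a function of the time-$j$ records $(I_{lj},x_{lj},A_{lj})_{l\le n}$.

To state the properties we need, let $\dot w_j$ be the gradient of $w_j$ in $\gamma_j$, and put
$$
s_j=I_jx_j\{A_j-g(x_j^\top\gamma_j)\},\qquad Q_j=\mathbb E\{I_jg'(x_j^\top\gamma_j)x_jx_j^\top\},\qquad
\ell_{ij}=\dot w_{ij}^\top Q_j^{-1}\frac1{n-1}\sum_{l\ne i}s_{lj}.
$$
Let $\mathbb E_{ij}$ denote expectation given $\mathcal G_{ij}=\sigma(Z_i,\ H_{lj}:l\neq i)$. This conditions on the *whole* trajectory of subject $i$ and on the *current* histories of the others. We require, uniformly in $i$ and $j$:

- **(W1)** $\mathbb E_{ij}\widehat w_{ij}^2\le C$ almost surely;
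- **(W2)** $\|\mathbb E_{ij}\widehat w_{ij}-w_{ij}\|_2\le b_n$;
- **(W3)** $\|\widehat w_{ij}-w_{ij}-\ell_{ij}\|_2\le C/n$.

**Proposition 4.3.** *Under Assumption 4.2, the weights constructed in Appendix B satisfy (W1)–(W3) with $b_n=Ce^{-cn}$.*

Estimating the weights changes the influence function. Define
$$
\lambda_j(Z)=\sum_{t:\,j\in J_t}U_t(Z,\boldsymbol\beta_0)\Big(\prod_{j'\in J_t\setminus\{j\}}w_{j'}\Big)\dot w_j^\top Q_j^{-1},\qquad\Lambda_j=\mathbb E\lambda_j(Z),
$$
$$
\phi^*(Z)=\phi(Z,\boldsymbol\beta_0)+\frac1T\sum_{j=1}^T\Lambda_js_j .
$$
Let $\boldsymbol B=\mathbb E\nabla_{\boldsymbol\beta}\phi(Z,\boldsymbol\beta_0)$, $\boldsymbol\Sigma=\mathbb E(\phi^*\phi^{*\top})$ and $\boldsymbol V=\boldsymbol B^{-1}\boldsymbol\Sigma\boldsymbol B^{-\top}$. The natural scale of the variance is
$$
v=T^{-1}+\mathbb E\|\phi(Z,\boldsymbol\beta_0)\|^2 .
$$
It is of order $1/T$ under weak temporal dependence, and can be of order one when animals differ persistently.

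To estimate $\boldsymbol V$, reserve a separate pilot sample of $n_0\to\infty$ subjects. Taking $n_0=o(n)$ costs nothing to first order. From it compute the ordinary plug-in estimates $\widetilde\gamma_j$ and $\widetilde\Lambda_j$ specified in Appendix A. With $\widetilde p_{ij}=g(x_{ij}^\top\widetilde\gamma_j)$, set
$$
\widehat\phi_i^*=\widehat\phi_i(\widehat{\boldsymbol\beta})+\frac1T\sum_{j=1}^T\widetilde\Lambda_jI_{ij}x_{ij}\,\widetilde p_{ij}(1-\widetilde p_{ij})(2A_{ij}-1)\widehat w_{ij}.\tag{2}
$$
Finally, let $\widehat{\boldsymbol B}=\nabla\widehat\Psi(\widehat{\boldsymbol\beta})$ and $\widehat{\boldsymbol V}=\widehat{\boldsymbol B}^{-1}\big(n^{-1}\sum_i\widehat\phi_i^*\widehat\phi_i^{*\top}\big)\widehat{\boldsymbol B}^{-\top}$.

**Theorem 4.4.** *Let $n\to\infty$, and let the weights satisfy (W1)–(W3) with $b_n\to0$. Suppose Assumptions 4.1–4.2 hold and, for a fixed $L$: (i) the minimizer $\boldsymbol\beta_0$ is unique; (ii) $U_t$ and its first two derivatives in $\boldsymbol\beta$ are bounded by $L$ on $\|\boldsymbol\beta-\boldsymbol\beta_0\|\le1/L$; (iii) $\|\boldsymbol B^{-1}\|\le L$.*

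*(a) For any sequence $T\ge\Gamma$, with probability tending to one, (1) has exactly one root $\widehat{\boldsymbol\beta}$ in a ball of fixed radius about $\boldsymbol\beta_0$, and*
$$
\widehat{\boldsymbol\beta}-\boldsymbol\beta_0=-\boldsymbol B^{-1}\mathbb P_n\phi^*+O_{\mathbb P}\Big(\frac{\sqrt v}{n}+b_n\Big),\qquad \mathbb E\|\phi^*\|^2\le Cv .
$$

*(b) Suppose also that $nTb_n^2\to0$ and (iv) $\boldsymbol\Sigma\succeq(v/L)\,\mathrm{Id}$ and $\mathbb E\|\phi^*\|^4\le Lv^2$. Then*
$$
\sqrt n\,\boldsymbol V^{-1/2}(\widehat{\boldsymbol\beta}-\boldsymbol\beta_0)\overset d\to\mathcal N(\boldsymbol 0,\mathrm{Id}),\qquad \boldsymbol V^{-1/2}\widehat{\boldsymbol V}\boldsymbol V^{-1/2}\overset p\to\mathrm{Id}.
$$
*For the weights of Proposition 4.3, $nTb_n^2\to0$ whenever $T\le e^{cn}$.*

Wald intervals based on $\widehat{\boldsymbol V}/n$ are therefore valid without knowing the order of $v$. As in LLP, the result concerns the consistent root of the estimating equation. For linear $m$, this is the only root with probability tending to one.

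Part (a) places no restriction on temporal dependence. Condition (iv) serves only to give a central limit theorem and a law of large numbers across subjects. Because $\phi^*$ is bounded, (iv) holds whenever the eigenvalues of $\boldsymbol\Sigma$ stay away from zero. When $v\asymp1/T$, it is the usual nondegeneracy and fourth-moment condition on a time average. With known probabilities, the same proof applies with $\widehat w_{ij}=w_{ij}$, $\ell_{ij}=0$ and $\lambda_j=0$, and gives the limit in LLP for unrestricted $T$.

The matrix $\Lambda_j$ involves only windows containing $j$, although $A_j$ may affect all later outcomes. The correction in $\phi^*$ is thus not the usual projection onto treatment scores. The standard argument that ignoring weight estimation is conservative does not apply, which is why we use (2).

## 5 The Number of Subjects Required

We now specialize to availability-only designs with $p_t\in[\epsilon,1-\epsilon]$ and $\mathbb P(I_t=1)\ge\kappa$.

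A *kernel of order $N$* is a function $e:\{0,1\}^N\to\mathbb R$ with $e(0,\dots,0)=1$. Writing $\mathbb E_p$ for expectation under independent Bernoulli($p$) coordinates, let
$$
b(e)=\max_{\epsilon\le p\le1-\epsilon}|\mathbb E_pe|,\qquad \sigma(e)^2=\max_{\epsilon\le p\le1-\epsilon}\mathbb E_pe^2 ,
$$
and define
$$
\varrho=\inf\big\{b(e)^{1/N}:N\ge1,\ e\text{ a kernel of order }N,\ \sigma(e)\le1\big\},\qquad c_*=\frac1{2\log(1/\varrho)}.
$$
These constants depend only on $\epsilon$. For each $N$, minimizing $b(e)$ is a finite-dimensional convex program.

**Proposition 5.1.** *We have*
$$
\varrho_-:=\frac{1-2\epsilon}{1+2\sqrt{\epsilon(1-\epsilon)}}\le\varrho\le1-2\epsilon .
$$
*If $\epsilon\le1/4$, then $1/(20\epsilon)\le c_*\le1/(4\epsilon)$.*

Kernels yield weights as follows. If $I_{ij}=0$, set $\widehat w_{ij}=1$. Otherwise, let $N$ count the other subjects available at $j$, and let $S$ count those among them who received treatment $A_{ij}$. For a symmetric kernel $e_{N+1}$ of order $N+1$, viewed as a function of the sum of its arguments, set
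$$
\widehat w_{ij}=\frac{N+1}{S+1}\{1-e_{N+1}(S+1)\}.\tag{3}
$$

The lower bound uses a simple class $\mathcal P_0$ of open-loop experiments. In this class $p_t\in[\epsilon,1-\epsilon]$ and $Y_t=\mu_tA_t+\varepsilon_t$, where $\mu_t\in[-1,1]$ and the $\varepsilon_t$ are independent fair signs. Take all $2^\Gamma$ regimes, $h\equiv1$ and $m=\beta_1+\beta_2d_t$. The target effect is then
$$
\beta_{0,2}=\frac1{T-\Gamma+1}\sum_{t=\Gamma}^T\mu_t .
$$
Conditions (i)–(iii) hold in $\mathcal P_0$. Also $v\le C/T$, because the summands of $\phi$ are bounded and $\Gamma$-dependent.

**Theorem 5.2.** *Fix $\Gamma$, $\epsilon$ and $\eta\in(0,1)$, and let $T\to\infty$.*

*(a) In availability-only designs, suppose that*
$$
n\ge\frac{(1+\eta)\log T}{-\log(1-\kappa+\kappa\varrho^2)} .
$$
*Then there are kernels for which (3) satisfies (W1)–(W3) with $nTb_n^2\to0$. For open-loop designs the condition reads $n\ge(1+\eta)c_*\log T$, and under it $\widehat\beta_2-\beta_{0,2}=O_{\mathbb P}\{(nT)^{-1/2}\}$ uniformly over $\mathcal P_0$.*

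*(b) If $n\le(1-\eta)c_*\log T$, there is $\delta>0$ such that*
$$
\liminf_{T\to\infty}\ \inf_{\check\beta}\ \sup_{\mathbb P\in\mathcal P_0}\mathbb P\big(|\check\beta-\beta_{0,2}|\ge T^{-1/2+\delta}\big)\ge\frac12 ,
$$
*where the infimum is over all estimators. If $n=o(\log T)$, this holds for every $\delta<1/2$.*

Part (b) applies to every model containing $\mathcal P_0$ for some $\epsilon$. This includes logistic rules with an intercept ranging over a neighborhood of zero. The exponential range in Theorem 4.4 is therefore of the best possible order.

The choice $e_N(y)=\mathbb 1\{y=0\}$ in (3) gives the usual inverse empirical frequency. In open-loop designs its worst-case bias is $(1-\epsilon)^n/\epsilon$. Since $\varrho<(1-\epsilon)^2$, it needs asymptotically more than twice the optimal number of subjects to bring this bias below $T^{-1/2}$.

An explicit improvement is $e_N(y)=z^y$ with $-1<z<0$. Direct calculation gives
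$$
b(e_N)=\{1-\epsilon(1-z)\}^N,\qquad\sigma(e_N)^2=\{1-\epsilon(1-z^2)\}^N.
$$
These are the two bounds used in Appendix C, so part (a) holds for this kernel with $1-\epsilon(1-z)$ in place of $\varrho$. For $\epsilon=1/4$, the coefficient of $\log T$ is about $1.74$ for empirical frequencies. It approaches about $0.72$ as $z\downarrow-1$, while $c_*>0.37$.

## 6 Proposals for the Optogenetics Community

Treatment probabilities should be logged whenever possible. With known probabilities, IPW attains the rate $T^{-1/2}$ in $\mathcal P_0$ from a single animal. Without them, Theorem 5.2 rules out every polynomial rate for a cohort of fixed size.

When the probabilities were not logged, analysts need not assume that they were constant or changed smoothly. It is enough that the animals shared the same schedule. The required cohort then grows only logarithmically with the length of the experiment.

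## 7 Discussion

We have extended IPW inference for sequential excursion effects to unrecorded, freely changing treatment probabilities and exponentially long experiments. The key observation is that, given one subject's whole trajectory, the errors in that subject's weights are nearly martingale differences driven by the other subjects' randomizations. Randomization thus supplies the cancellation over time that would otherwise require mixing.

Several limitations remain. The treatment rule is parametric at each timepoint, and its schedule is nonrandom and shared across subjects. The dimensions $q,k$ and the window $\Gamma$ are fixed, and our boundedness conditions are stronger than those needed for fixed $T$. The threshold constant is exact only for open-loop designs, where it is given by a variational formula. For closed-loop designs the bounds match in order. We have not studied finite-sample performance numerically.

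## Appendix A. Proof of Theorem 4.4

Subjects are independent. Hence, given $\mathcal G_{ij}$, the treatments $A_{lj}$ for $l\ne i$ are independent with probabilities $\pi_j(\cdot\,;H_{lj})$. Since $\|Q_j^{-1}\|\le C$,
$$
\mathbb E_{ij}\ell_{ij}=0,\qquad\mathbb E_{ij}\ell_{ij}^2\le C/n,\qquad|\ell_{ij}|\le C .\tag{4}
$$
The $\sigma$-fields $\mathcal G_{ij}$ increase in $j$, and $\widehat w_{ij}$ and $\ell_{ij}$ are $\mathcal G_{i,j+1}$-measurable. Put $\zeta_{ij}=\widehat w_{ij}-w_{ij}$.

**Step 1: one window.** Fix $i$ and $t$, and suppress them. Let $\widehat W_j$ and $W_j$ be the products of $\widehat w_{j'}$ and of $w_{j'}$ over $j'\in J_t$ with $j'<j$. Define
$$
W_j'=W_j\sum_{j'\in J_t,\ j'<j}\frac{\ell_{j'}}{w_{j'}},\qquad D_j=\widehat W_j-W_j-W_j' .
$$
All four variables are $\mathcal G_{ij}$-measurable. Both $W_j$ and $W_j'$ are bounded, and $\|W_j'\|_2\le Cn^{-1/2}$. Expanding the product gives $D_{j+1}=D_jw_j+r_j$, where
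$$
r_j=\widehat W_j\zeta_j-W_j\ell_j=(W_j+W_j')(\zeta_j-\ell_j)+W_j'\ell_j+D_j\zeta_j .
$$
By (W3), (4) and (W1) respectively, the last three terms have $L_2$ norms at most $C/n$, $C/n$ and $C\|D_j\|_2$. At the start of the window $D_j=0$. Induction over its $\Gamma$ positions gives
$$
\|r_j\|_2\le C/n,\qquad\|\widehat W_{j+1}-W_{j+1}\|_2\le Cn^{-1/2}\qquad(j\in J_t).\tag{5}
$$
Moreover $\mathbb E_{ij}r_j=\widehat W_j\mathbb E_{ij}\zeta_j$, so $\|\mathbb E_{ij}r_j\|_1\le Cb_n$ by Cauchy–Schwarz and (W2). Finally,
$$
D_{t+1}=\sum_{j\in J_t}r_j\prod_{j'\in J_t,\ j'>j}w_{j'} .
$$

**Step 2: summing over time.** Multiply $\widehat W_{t+1}-W_{t+1}=W_{t+1}'+D_{t+1}$ by $U_t(Z_i,\boldsymbol\beta_0)/T$ and sum over $t$. This gives
$$
\widehat\phi_i(\boldsymbol\beta_0)-\phi(Z_i,\boldsymbol\beta_0)=\frac1{n-1}\sum_{l\ne i}\frac1T\sum_j\lambda_j(Z_i)s_{lj}+R_i+R_i'.\tag{6}
$$
Here $R_i$ collects the centered terms $r_j-\mathbb E_{ij}r_j$, and $R_i'$ collects their conditional means.

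The coefficients of these terms are $1/T$ times bounded functions of $Z_i$, so they are $\mathcal G_{i1}$-measurable. Each $j$ lies in at most $\Gamma$ windows. After grouping by $j$, the variable $R_i$ is a sum of $T$ martingale differences, each of $L_2$ norm at most $C/(nT)$. Therefore
$$
\|R_i\|_2\le\frac C{n\sqrt T},\qquad\|R_i'\|_1\le Cb_n.\tag{7}
$$

Now consider $T^{-1}\sum_j\{\lambda_j(Z_i)-\Lambda_j\}s_{lj}$ for $l\ne i$. It has mean zero given either subject. Its second moment is at most $C/T$, because the $s_{lj}$ are bounded martingale differences independent of $Z_i$. Terms for different unordered pairs $\{i,l\}$ are orthogonal, so the average over ordered pairs has $L_2$ norm at most $C/(n\sqrt T)$. Averaging (6) over $i$ yields
$$
\mathbb E\big\|\widehat\Psi(\boldsymbol\beta_0)-\mathbb P_n\phi^*\big\|\le C\Big(\frac1{n\sqrt T}+b_n\Big).\tag{8}
$$
The same martingale orthogonality gives $\mathbb E\|\phi^*\|^2\le Cv$. Also $\mathbb E\phi^*=\boldsymbol 0$ and $v\le C$.

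**Step 3: the root.** By (ii) and (5), uniformly over $\|\boldsymbol\beta-\boldsymbol\beta_0\|\le1/L$,
$$
\|\nabla\widehat\Psi(\boldsymbol\beta)-\boldsymbol B\|\le C\|\boldsymbol\beta-\boldsymbol\beta_0\|+O_{\mathbb P}(n^{-1/2}).\tag{9}
$$
Thus, with probability tending to one, $\boldsymbol\beta\mapsto\boldsymbol\beta-\boldsymbol B^{-1}\widehat\Psi(\boldsymbol\beta)$ is $1/2$-Lipschitz on a small fixed ball about $\boldsymbol\beta_0$. By (8), $\widehat\Psi(\boldsymbol\beta_0)=O_{\mathbb P}(\sqrt{v/n}+b_n)=o_{\mathbb P}(1)$, so the map sends the ball into itself.

Its unique fixed point satisfies $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta_0\|\le2L\|\widehat\Psi(\boldsymbol\beta_0)\|$. Integrating (9) along the segment from $\boldsymbol\beta_0$ to $\widehat{\boldsymbol\beta}$ and using (8) proves (a).

Under the conditions of (b), the eigenvalues of $\boldsymbol V$ are of order $v$, and the remainder in (a) is $o_{\mathbb P}(\sqrt{v/n})$. Lyapunov's theorem and (iv) give the normal limit.

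**Step 4: pilot estimates.** In the pilot sample, let $\widetilde\gamma_j$ minimize over $\Theta$ the norm of the mean of $I_jx_j\{A_j-g(x_j^\top\gamma)\}$. The first paragraph of Appendix B shows that $\max_j\mathbb E\|\widetilde\gamma_j-\gamma_j\|^2\le C/n_0$.

Let $\widetilde{\boldsymbol\beta}$ be the consistent root of the pilot IPW equation with these estimates substituted. It exists by the argument of Step 3: substitution changes the equation and its derivative by at most $CT^{-1}\sum_j\|\widetilde\gamma_j-\gamma_j\|=o_{\mathbb P}(1)$.

Define $\widetilde\Lambda_j$ by substituting these estimates and pilot means into $\Lambda_j$. Before inverting the estimate of $Q_j$, raise its eigenvalues to at least $\kappa\min g'$. Each $\Lambda_j$ involves fewer than $2\Gamma$ of the treatment parameters, and all functions involved are bounded and Lipschitz near $\boldsymbol\beta_0$. Hence
$$
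\Delta_n:=\frac1T\sum_j\big(\|\widetilde\gamma_j-\gamma_j\|^2+\|\widetilde\Lambda_j-\Lambda_j\|^2\big)=o_{\mathbb P}(1).
$$

**Step 5: the variance.** We show that $n^{-1}\sum_i\|\widehat\phi_i^*-\phi^*(Z_i)\|^2=o_{\mathbb P}(v)$. There are three contributions.

First, by (ii) and (5), replacing $\widehat\phi_i(\widehat{\boldsymbol\beta})$ with $\widehat\phi_i(\boldsymbol\beta_0)$ costs $O_{\mathbb P}(v/n)$ in empirical mean square.

Second, the leading term of (6) has second moment at most $C/(nT)$. By (7) and $\sum_i\|R_i'\|^2\le(\sum_i\|R_i'\|)^2$, replacing $\widehat\phi_i(\boldsymbol\beta_0)$ with $\phi(Z_i,\boldsymbol\beta_0)$ costs $O_{\mathbb P}\{1/(nT)+nb_n^2\}=o_{\mathbb P}(1/T)$.

Third, condition on the pilot sample. Put $p_{ij}=g(x_{ij}^\top\gamma_j)$ and $c_{ij}=\Lambda_jI_{ij}x_{ij}p_{ij}(1-p_{ij})$, and let $\widetilde c_{ij}$ be its estimated version. Checking both values of $A_{ij}$ shows that $\Lambda_js_{ij}=c_{ij}(2A_{ij}-1)w_{ij}$. The error in the correction term of (2) is therefore
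$$
\frac1T\sum_j\widetilde c_{ij}(2A_{ij}-1)\zeta_{ij}+\frac1T\sum_j(\widetilde c_{ij}-c_{ij})(2A_{ij}-1)w_{ij}.
$$
Centering $\zeta_{ij}$ under $\mathbb E_{ij}$ bounds the second moment of the first sum by $C(1+\Delta_n)\{1/(nT)+b_n^2\}$. The second sum is a martingale in subject $i$'s own history, since $\mathbb E\{I_j(2A_j-1)w_j\mid H_j\}=0$. Its second moment is at most $C\Delta_n/T$. Both bounds are $o_{\mathbb P}(v)$.

By (iv), $\mathbb P_n\phi^*\phi^{*\top}-\boldsymbol\Sigma=O_{\mathbb P}(v/\sqrt n)$. Cauchy–Schwarz and (9) now give $\widehat{\boldsymbol V}-\boldsymbol V=o_{\mathbb P}(v)$, which completes the proof. ∎

## Appendix B. Proof of Proposition 4.3

Fix $i$ and $j$, and drop $j$ from the notation. For a set $\mathcal S$ of other subjects, define
$$
\bar A_{\mathcal S}=\frac1{|\mathcal S|}\sum_{l\in\mathcal S}I_lx_lA_l,\qquad
G_{\mathcal S}(\gamma')=\frac1{|\mathcal S|}\sum_{l\in\mathcal S}I_lx_l\,g(x_l^\top\gamma'),\qquad
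\bar s_{\mathcal S}=\bar A_{\mathcal S}-G_{\mathcal S}(\gamma).
$$
Call $\mathcal S$ *good* if $|\mathcal S|^{-1}\sum_{l\in\mathcal S}I_lx_lx_l^\top\succeq(\kappa/2)\mathrm{Id}$. This event is $\mathcal G_{ij}$-measurable. By Hoeffding's inequality, a fixed set fails to be good with probability at most $Ce^{-c|\mathcal S|}$. On a good set, $\nabla G_{\mathcal S}\succeq c\,\mathrm{Id}$ throughout the convex set $\Theta$. Any minimizer of $\|\bar A_{\mathcal S}-G_{\mathcal S}(\cdot)\|$ over $\Theta$ is then within $C\|\bar s_{\mathcal S}\|$ of $\gamma$.

**Blocks.** We will choose constants $r,r_0,m_0,c_0$ in that order, and we may assume that $n$ is large. Split the other subjects into four parts whose sizes differ by at most one. Call the first three $\mathcal S_0,\mathcal S_1,\mathcal S_2$. Cut the fourth into blocks of size $m_0$, and let $\mathcal S_3,\dots,\mathcal S_K$ be the first good ones, where $K=\lfloor c_0n\rfloor$.

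If one of the first three parts is not good, or there are too few good blocks, return $\widetilde w=1$. When $m_0$ is large enough that each block is good with probability at least $1/2$, and $c_0\le1/(20m_0)$, this happens with probability at most $Ce^{-cn}$. From now on we work on the complementary event, which belongs to $\mathcal G_{ij}$.

Let $\widehat\gamma$ be the minimizer computed from $\mathcal S_0$, and put $u=\gamma-\widehat\gamma$. Hoeffding's inequality gives
$$
\mathbb P(\|u\|>y\mid\mathcal G_{ij})\le Ce^{-cny^2}.\tag{10}
$$
For $1\le\nu\le K$, define
$$
\xi_\nu=\nabla G_{\mathcal S_\nu}(\widehat\gamma)^{-1}\{\bar A_{\mathcal S_\nu}-G_{\mathcal S_\nu}(\widehat\gamma)\},\qquad
F_\nu(z)=\nabla G_{\mathcal S_\nu}(\widehat\gamma)^{-1}\{G_{\mathcal S_\nu}(\widehat\gamma+z)-G_{\mathcal S_\nu}(\widehat\gamma)\}.
$$
Let $\mathbb E'$ condition on $\mathcal G_{ij}$ and on the treatments in $\mathcal S_0$. Under $\mathbb E'$ the $\xi_\nu$ are independent, and
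$$
\mathbb E'\xi_\nu=F_\nu(u),\qquad\|\xi_\nu\|\le C,\qquad\mathbb E'\|\xi_\nu\|^2\le C(\|u\|^2+|\mathcal S_\nu|^{-1}).\tag{11}
$$

**Division by $F_\nu$.** Write $w(\gamma')$ for the weight of subject $i$ as a function of the parameter, and set $f_0(z)=w(\widehat\gamma+z)$. By Assumption 4.2 and compactness, $f_0$ and all the $F_\nu$ are holomorphic and uniformly bounded on a polydisc of some fixed radius $R$.

For $r\le R/2$, consider the Banach algebra of power series in $z\in\mathbb C^k$ with norm
$$
\Big|\sum_\alpha f_\alpha z^\alpha\Big|_r=\sum_\alpha|f_\alpha|\,r^{|\alpha|}.
$$
We have $F_\nu(0)=0$ and $\nabla F_\nu(0)=\mathrm{Id}$. Cauchy's estimates give $|f_0|_r\le C$ and $|F_{\nu,a}-z_a|_r\le Cr^2$ for each coordinate $a\le k$. Fix $r$ so that $Cr^2\le r/2$.

For a series with $f(0)=0$, assign each monomial to the first variable it contains and divide by that variable. This defines linear maps $\mathsf D_a$ with
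$$
f=\sum_az_a\mathsf D_af,\qquad\sum_a|\mathsf D_af|_r=|f|_r/r .
$$
On series vanishing at zero, the operator $\mathsf T_\nu f=\sum_aF_{\nu,a}\mathsf D_af$ is within $1/2$ of the identity. It is therefore invertible. The maps $\mathsf D_{\nu,a}=\mathsf D_a\mathsf T_\nu^{-1}$ satisfy
$$
f=\sum_aF_{\nu,a}\mathsf D_{\nu,a}f,\qquad\sum_a|\mathsf D_{\nu,a}f|_r\le\frac2r|f|_r .\tag{12}
$$

**The weight.** Define recursively
$$
f_\nu=\sum_a\xi_{\nu,a}\,\mathsf D_{\nu,a}\{f_{\nu-1}-f_{\nu-1}(0)\},\qquad\widetilde w=\sum_{\nu=0}^Kf_\nu(0).
$$
Since $\mathsf T_\nu-\mathrm{Id}$ raises degrees, computing $\widetilde w$ requires only Taylor coefficients of degree at most $K$. By (12),
$$
|f_\nu|_r\le(2/r)\|\xi_\nu\|\,|f_{\nu-1}|_r .\tag{13}
$$

Choose $r_0\le r$ small and $m_0$ large so that (11) gives $\mathbb E'\|\xi_\nu\|^2\le r^2/16$ for $\nu\ge3$ whenever $\|u\|\le r_0$. On that event, (13) and independence give
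$$
(\mathbb E'|f_\nu|_r^2)^{1/2}\le C2^{-\nu}(\|u\|^2+n^{-1})\qquad(\nu\ge2).\tag{14}
$$
Regardless of $u$, (11) and (13) give $|\widetilde w|\le C^K$. By (10), we can choose $c_0$ so small that
$$
\mathbb E_{ij}\big[(1+\widetilde w^2)\mathbb 1\{\|u\|>r_0\}\big]\le Ce^{-cn}.\tag{15}
$$
The terms $f_0(0)$ and $f_1(0)$ are bounded, so (14) and (15) prove (W1) for $\widetilde w$.

**Bias.** When $\|u\|\le r_0$, (11) and (12) imply
$$
\mathbb E'f_\nu(u)=\mathbb E'\{f_{\nu-1}(u)-f_{\nu-1}(0)\}.
$$
Telescoping gives $\mathbb E'\widetilde w=w(\gamma)-\mathbb E'\{f_K(u)-f_K(0)\}$. The last term is at most $C2^{-K}$ in absolute value, by (14). Together with (15) and the probability of returning $1$, this proves (W2) with $b_n=Ce^{-cn}$.

**Linearization.** Comparing linear terms in (12) shows that $f_1(0)=\nabla w(\widehat\gamma)^\top\xi_1$. Also $\xi_1=F_1(u)+\nabla G_{\mathcal S_1}(\widehat\gamma)^{-1}\bar s_{\mathcal S_1}$ and $F_1(u)=u+O(\|u\|^2)$. Thus, when $\|u\|\le r_0$,
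$$
\widetilde w-w(\gamma)=\nabla w(\widehat\gamma)^\top\nabla G_{\mathcal S_1}(\widehat\gamma)^{-1}\bar s_{\mathcal S_1}+O(\|u\|^2)+\sum_{\nu=2}^Kf_\nu(0).
$$
The last two terms are $O(1/n)$ in $L_2$, by (10) and (14). The coefficient of $\bar s_{\mathcal S_1}$ differs from $\dot w^\top Q^{-1}$ by at most $C\{\|u\|+\|\nabla G_{\mathcal S_1}(\gamma)-Q\|\}$. This difference is fixed under $\mathbb E'$ and is $O(n^{-1/2})$ in $L_2$, while $\mathbb E'\|\bar s_{\mathcal S_1}\|^2\le C/n$. The exceptional events contribute exponentially little. Hence
$$
\|\widetilde w-w(\gamma)-\dot w^\top Q^{-1}\bar s_{\mathcal S_1}\|_2\le C/n .
$$

Let $\widehat w_{ij}$ be the average of $\widetilde w$ over the four cyclic rotations of the parts. Averaging preserves (W1) and (W2). The average of the four part means differs from the mean over all $l\ne i$ by $O(1/n)$, which proves (W3). ∎

## Appendix C. Proofs for Section 5

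We use two operations on kernels. Multiplying kernels on disjoint coordinates gives a kernel, and both $b$ and $\sigma$ are submultiplicative. Averaging a kernel over permutations preserves $b$ and does not increase $\sigma$.

### Proof of Proposition 5.1

The order-one kernel $e(y)=(-1)^y$ has $\sigma(e)=1$ and $b(e)=1-2\epsilon$. This proves the upper bound on $\varrho$, and hence $c_*\le1/(4\epsilon)$.

For any kernel of order $N$, the function $f(p)=\mathbb E_pe$ is a polynomial of degree at most $N$ with $f(0)=1$. A real polynomial of this degree bounded by one on $[-1,1]$ is at most $(x+\sqrt{x^2-1})^N$ in absolute value at $x>1$, by the extremal property of Chebyshev polynomials. Rescaling and taking $x=1/(1-2\epsilon)$ gives
$$
b(e)\ge\varrho_-^N\quad\text{for every kernel of order }N.\tag{16}
$$

Now let $\epsilon\le1/4$ and $\sigma(e)\le1$. For complex $p$ with $|p-\epsilon|\le2\epsilon$, Cauchy–Schwarz under Bernoulli($\epsilon$) sampling gives
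$$
|f(p)|\le\Big\{1+\frac{|p-\epsilon|^2}{\epsilon(1-\epsilon)}\Big\}^{N/2}\le e^{8N\epsilon/3}.
$$
On the radius $[\epsilon,3\epsilon]$ of this disc, $|f|\le b(e)$. In the disc slit along this radius, the harmonic measure of the slit at $0$ is $\omega_0=(2/\pi)\arcsin(1/3)>0.215$ (Ransford, 1995, Chapter 4). Subharmonicity of $\log|f|$ gives
$$
0\le\omega_0\log b(e)+(1-\omega_0)\,8N\epsilon/3 .
$$
Thus $\log(1/\varrho)\le10\epsilon$, which is the lower bound on $c_*$. ∎

### Proof of Theorem 5.2(a)

Fix $\varrho_1\in(\varrho,1)$. Choose a kernel $e$ of some order $N_0$ with $\sigma(e)\le1$ and $b(e)^{1/N_0}<\varrho_1$. Multiply sufficiently many copies of $e$ by one copy of the kernel $1-y$. The result has some order $N_1$, satisfies $b\le\varrho_1^{N_1}$, and has $\sigma^2\le1-\epsilon$.

For each $N$, multiply $\lfloor N/N_1\rfloor$ copies of this kernel, ignore the leftover coordinates, and symmetrize. We obtain kernels with
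$$
b(e_N)\le C\varrho_1^N,\qquad\sigma(e_N)^2\le Ce^{-cN}.\tag{17}
$$

The conditions are trivial when $I_{ij}=0$, so suppose $I_{ij}=1$ and write $\pi=1/w_{ij}$. Given $\mathcal G_{ij}$, the count $N$ is fixed and $S\sim\mathrm{Bin}(N,\pi)$. Comparing binomial coefficients shows that, for any function $f$,
$$
\pi\,\mathbb E_{ij}\Big\{\frac{N+1}{S+1}f(S+1)\Big\}=\mathbb E\big[f(S')\mathbb 1\{S'\ge1\}\big],\qquad S'\sim\mathrm{Bin}(N+1,\pi).\tag{18}
$$
Take $f=1-e_{N+1}$, which vanishes at zero. Then $\mathbb E_{ij}\widehat w_{ij}-w_{ij}=-\pi^{-1}\mathbb E_\pi e_{N+1}$. Given $Z_i$, we have $N\sim\mathrm{Bin}(n-1,Q_j)$ with $Q_j=\mathbb P(I_j=1)\ge\kappa$. So (W2) holds with
$$
b_n^2=C(1-\kappa+\kappa\varrho_1^2)^{n-1}.
$$
For $\varrho_1$ close enough to $\varrho$, the assumed lower bound on $n$ gives $nTb_n^2\to0$.

By (17) and (18), the term of (3) involving $e_{N+1}$ has conditional second moment at most $C(N+1)e^{-cN}$. This is bounded, and its expectation is exponentially small in $n$. The inequality $(S+1)^{-2}\le2/\{(S+1)(S+2)\}$ gives $\mathbb E_{ij}\{(N+1)/(S+1)\}^2\le2/\pi^2$. This proves (W1).

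Put $\bar S=(n-1)Q_j\pi$. For either value of $A_{ij}$, we have $\ell_{ij}=-(S-N\pi)/(\pi\bar S)$. Therefore
$$
\frac{N+1}{S+1}-\frac1\pi-\ell_{ij}=\frac{(S-N\pi)(S+1-\bar S)}{\pi\bar S(S+1)}-\frac{1-\pi}{\pi(S+1)} .
$$
Given $Z_i$, $S\sim\mathrm{Bin}(n-1,Q_j\pi)$ with $Q_j\pi\ge\kappa\epsilon$. Each factor in the first numerator is $O(\sqrt n)$ in $L_6$, and $(S+1)^{-1}$ is $O(1/n)$ in $L_6$. Hölder's inequality proves (W3).

In $\mathcal P_0$ we have $v\le C/T$ and the estimating equation is linear. Theorem 4.4(a), applied along arbitrary sequences of laws in $\mathcal P_0$, gives the uniform rate. ∎

### Proof of Theorem 5.2(b)

**Step 1: no kernel has both small bias and small variance.** We claim that there is $\delta_1>0$ such that, for large $T$, every kernel of order $n$ satisfies
$$
b(e)+T^{-1/2}\sigma(e)\ge\omega:=T^{-1/2+\delta_1}.\tag{19}
$$
Otherwise some kernel has $b(e)<T^{-1/2+\delta_1}$ and $\sigma(e)<T^{\delta_1}$. Multiply it by $n'=\lceil2\delta_1\epsilon^{-1}\log T\rceil$ copies of the kernel $1-y$. The product has $\sigma\le1$, and its value of $b$ is at most $b(e)$. By the definition of $\varrho$,
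$$
b(e)\ge\varrho^{\,n+n'}\ge\varrho\,T^{-(1-\eta)/2-2\delta_1\epsilon^{-1}\log(1/\varrho)} .
$$
This is a contradiction for large $T$ if $\delta_1\{1+2\epsilon^{-1}\log(1/\varrho)\}<\eta/2$. If $n=o(\log T)$, then (16) gives (19) for every $\delta_1<1/2$. In either case, fix $0<\delta<\delta_1$.

**Step 2: duality.** Let $P_p(y)$ be the $\mathrm{Bin}(n,p)$ mass function. For $y=0,\dots,n$, let $p^{(y)}$ maximize $P_p(y)$ over $[\epsilon,1-\epsilon]$. Define
$$
R(y)=\frac1{n+1}\sum_{y'=0}^nP_{p^{(y')}}(y),\qquad\|e\|_R^2=\sum_yR(y)e(y)^2,\qquad\tau=\sqrt{\frac{n+1}T}.
$$
Then $P_p\le(n+1)R$, so $T^{-1/2}\sigma(e)\le\tau\|e\|_R$ for symmetric kernels.

Let $\mathcal C\subset\mathbb R^{n+1}$ be the convex hull of $\{\pm P_p:\epsilon\le p\le1-\epsilon\}$. It is compact, and (19) gives
$$
\inf_{e:\,e(0)=1}\ \max_{M\in\mathcal C}\Big\{\sum_yM(y)e(y)+\tau\|e\|_R\Big\}\ge\omega .
$$
The expression is continuous, convex in $e$ and affine in $M$. Sion's (1958) minimax theorem lets us exchange the infimum and maximum. Hence a single $M\in\mathcal C$ makes the expression at least $\omega$ for all $e$ with $e(0)=1$.

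Write $M(y)=\mathbb E\{\chi P_\vartheta(y)\}$ for a finitely supported random pair $(\vartheta,\chi)\in[\epsilon,1-\epsilon]\times\{\pm1\}$. First take $e\equiv1$. Then take $e(y)=-aM(y)/R(y)$ for $y\ge1$ and let $a\to\infty$. These two choices give
$$
\mathbb E\chi\ge\omega-\tau,\qquad\sum_{y\ge1}\frac{M(y)^2}{R(y)}\le\tau^2.\tag{20}
$$

**Step 3: two priors.** Let $\alpha=1/\log T$. Under the prior $\Pi_\pm$, draw the pairs $(p_t,\mu_t)$ independently over $t$ as follows.

- With probability $1/2$, draw $p_t$ uniformly from the list $p^{(0)},\dots,p^{(n)}$, and let $\mu_t$ be a fair sign.
- Otherwise draw $(\vartheta,\chi)$, set $p_t=\vartheta$, and let $\mu_t$ be a sign with conditional mean $\pm\alpha\chi$.

Let $\Pi_0$ be the same prior with $\alpha=0$.

Put $S_t=\sum_iA_{it}$. The data at time $t$ can be generated from $(S_t,\mu_t\mathbb 1\{S_t\ge1\})$ without knowing the parameters: choose the treated subjects uniformly and add the noise. It therefore suffices to compare the laws of these pairs.

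All three priors give the same probability to $S_t=0$. For $y\ge1$ and either sign of $\mu_t$, the probability under $\Pi_0$ is at least $R(y)/4$. Under $\Pi_\pm$ it changes by $\alpha|M(y)|/4$ in absolute value. By (20), the chi-squared divergence from $\Pi_0$ at one timepoint is at most $\alpha^2\tau^2/2$. Over all timepoints it is at most
$$
(1+\alpha^2\tau^2/2)^T-1\le\exp\Big\{\frac{n+1}{2\log^2T}\Big\}-1\to0 .
$$
The total variation distance between the laws of the data under $\Pi_+$ and $\Pi_-$ thus tends to zero.

Under $\Pi_\pm$, the target $\beta_{0,2}$ has mean $\pm\alpha\,\mathbb E\chi/2$ and variance $O(1/T)$. By (20), $\alpha\,\mathbb E\chi/2\ge2T^{-1/2+\delta}$ for large $T$. Hence $\pm\beta_{0,2}\ge T^{-1/2+\delta}$ with $\Pi_\pm$-probability tending to one.

The sign of any estimator defines a test between the two priors, whose two error probabilities sum to at least $1-o(1)$. Under at least one prior, the estimator therefore errs by at least $T^{-1/2+\delta}$ with probability at least $1/2-o(1)$. The supremum over $\mathcal P_0$ is at least this prior average. ∎

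## References

Beyhum, J., Dhaene, G., Pakel, C. and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. Preprint.

Bojinov, I., Rambachan, A. and Shephard, N. (2021). Panel experiments and dynamic causal effects: a finite population perspective. *Quantitative Economics* 12.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem. Preprint.

Boruvka, A., Almirall, D., Witkiewitz, K. and Murphy, S. A. (2018). Assessing time-varying causal effect moderation in mobile health. *Journal of the American Statistical Association* 113.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Davezies, L., D'Haultfœuille, X. and Laage, L. (2021). Identification and estimation of average marginal effects in fixed effects logit models. Preprint.

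Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43.

Hahn, J. and Newey, W. (2004). Jackknife and analytical bias reduction for nonlinear panel models. *Econometrica* 72.

Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. *Annals of Statistics* 37.

Lee, S. and Weidner, M. (2021). Bounding treatment effects by pooling limited information across observations. Preprint.

Liu, X., Qian, T., Bell, L. and Chakraborty, B. (2024). Incorporating nonparametric methods for estimating causal excursion effects in mobile health with zero-inflated count outcomes. arXiv:2310.18905.

Loewinger, G., Levis, A. W. and Pereira, F. (2024). Nonparametric causal inference for optogenetics: sequential excursion effects for dynamic regimes. arXiv:2405.18597.

Neugebauer, R., van der Laan, M. J., Joffe, M. M. and Tager, I. B. (2007). Causal inference in longitudinal studies with history-restricted marginal structural models. *Electronic Journal of Statistics* 1.

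Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. Preprint.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Shi, J. and Dempsey, W. (2023). A meta-learning method for estimation of causal excursion effects to assess time-varying moderation. arXiv:2306.16297.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics* 8.

Yu, S., Chen, Y., Du, J.-H. and Li, G. (2026). Semiparametric inference for dynamic causal effects from observational time series. arXiv:2609.27531.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. Preprint.
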